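# INSTRUMENTS AND MEDIATORS ARE JOINTLY COMPLETE FOR A PARTIALLY LINEAR OUTCOME IN A DISCRETE CAUSAL DIAGRAM

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

The method of instrumental variables (IV) starts from a single structural equation,

$$Y = bX + U \tag{1}$$

and a variable $Z$ that is associated with $X$ but independent of $U$. For binary $Z$ it gives

$$b = \frac{E(Y|Z=1)-E(Y|Z=0)}{E(X|Z=1)-E(X|Z=0)} \tag{2}$$

whatever form the other equations may have. [Pearl, 1993] proposed a complementary method, based on a mediating variable (MV) $M$ that transmits the influence of $X$ and is shielded from the confounder. It needs no linear equation, and gives the distribution of $Y$ under the intervention $X=x$ as

$$P^*(y|x)=\sum_m P(m|x)\sum_{x'}P(y|x',m)P(x') \tag{3}$$

This is now known as the front-door formula. We ask how much the two methods identify when used together, and whether a third method could identify more.

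Two theories have grown out of these formulas. Neither covers the setting of Eq. (2), where one equation is linear and the rest are unspecified.

1. When no equation is restricted, the identifiable effects are completely known [Shpitser & Pearl, 2006, Huang & Valtorta, 2006]. This theory cannot use Eq. (1), and declares the IV diagram unidentifiable.

2. When all equations are linear, there are strong sufficient criteria [Foygel et al, 2012, Chen et al, 2016], and a complete one for generic non-Gaussian disturbances [Tramontano et al, 2024]. These may rely on the linearity of equations other than the one under study.

In the intermediate setting, the standard graphical tool is the conditional instrument [Brito & Pearl, 2002, van der Zander et al, 2015]. To our knowledge, no complete criterion has been given. We give one for any acyclic diagram with hidden confounders in which a real-valued outcome obeys

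$$Y=b_1X_1+\dots+b_nX_n+f(W,U) \tag{4}$$

Here $W$ denotes the remaining parents of $Y$ and $f$ is arbitrary. All other variables are discrete and have arbitrary equations.

To see how the two methods cooperate, take the diagram

$$Z\to X\to M\to Y,\qquad X\to Y,\qquad X\leftrightarrow Y \tag{5}$$

where the bidirected arc stands for a hidden common cause, and let $Y=bX+f(M,U)$. The variable $Z$ is not an instrument for $b$: it also reaches $Y$ through $M$, and conditioning on $M$ makes it dependent on $U$. Eq. (3) fails too, because $X$ bypasses $M$. Yet the adjustment behind Eq. (3) still gives the mean of $Y$ when $M$ is held fixed,

$$g(z,m)=\sum_x P(x|z)E(Y|z,x,m)=b\,E(X|z)+E f(m,U) \tag{6}$$

In this simulated experiment $Z$ is a valid instrument, so

$$b=\frac{g(1,m)-g(0,m)}{E(X|Z=1)-E(X|Z=0)} \tag{7}$$

We call such a $Z$ a *mediated instrument*. Section 3 defines the notion for every diagram, by a condition that can be tested in polynomial time. Our results are as follows.

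1. If $X_i$ has a mediated instrument, then linear equations like Eq. (7) identify $b_i$ in almost every model. Binary variables suffice when $n=1$. In general the state spaces must be large enough relative to $n$.

2. If $X_i$ has none, then no method identifies $b_i$: all nearby values generate exactly the same joint distribution. We prove this for *regular* models, which have positive probabilities and residuals with Laplace-like or heavier tails. It holds in every such model when $n=1$ or $Y$ has no children, and in almost every one otherwise.

3. The same operations are complete for the effect of any intervention on the mean of $Y$, again in almost every regular model with large enough state spaces.

Several ingredients come from earlier work. Independencies that appear only in simulated experiments were found by [Robins, 1986] and [Verma & Pearl, 1990], and studied in general by [Tian & Pearl, 2002] and [Shpitser & Pearl, 2008]. [Robins, 1999] used them to estimate direct effects, and [Chen, 2015] applied the underlying decomposition to linear systems. [Bhattacharya & Nabi, 2022] use the constraint behind Eq. (6), with $b=0$, to test the MV assumptions.

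The work closest to our converse is [Evans, 2018], which shows that such constraints determine the dimension of a discrete hidden-variable model. We adapt its perturbations along bidirected trees and its counting of parameters. That theorem does not settle our question, which concerns a real coefficient at each individual distribution. Indeed, the absence of an arrow can be testable while its coefficient is unidentifiable (Section 6).

## 2 An Example: Smoking, Tar, and a Second Pathway

Consider the smoking example of [Pearl, 1993] with two changes. Smoking ($X$) may harm the lungs through a second pathway that does not involve tar ($M$), and the population is divided at random between a high and a low cigarette price ($Z$). The outcome $Y$ is a score of lung damage.

The second pathway is assumed to add the same amount $b$ for everyone. The harm done by tar may depend in any way on a hidden genotype, which also affects smoking. These are the assumptions of diagram (5).

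Table 1 shows hypothetical data. At either price, tar is found in 90% of smokers and 10% of non-smokers.

| Group | $P(x\mid z)$ | Mean score, no tar | Mean score, tar |
|---|---|---|---|
| High price ($Z=0$), non-smokers | .5 | 6 | 15 |
| High price ($Z=0$), smokers | .5 | 32 | 53 |
| Low price ($Z=1$), non-smokers | .2 | 15 | 30 |
| Low price ($Z=1$), smokers | .8 | 23 | 38 |

Table 1

The IV ratio is $(32.5-28.9)/.3=12$. The MV formula also puts the effect of smoking at 12. The table was constructed so that both are wrong, and Section 6 will recover the correct value, 20.

## 3 Mediated Instruments

Let $G$ be an acyclic diagram, with arrows and bidirected arcs, on a set $V$ of observed variables. Every variable other than $Y$ takes finitely many numerical values, at least two.

A *model* has independent, finite-valued hidden disturbances, and two variables may share a disturbance only if an arc joins them. Each discrete variable $v$ has a positive conditional probability $p_v$ given its parents and disturbances. For $Y$ we put $p_Y=q(y-b\cdot x\,|\,w,u_Y)$, where $q$ is a positive density with finite mean $\mu(w,u_Y)$. We write $R=Y-b\cdot X$ for the residual. A quantity is *identified* in a model if it has the same value in all models for $G$ that generate the same distribution $P$.

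A model is *regular* if two conditions hold:

- The discrete $p_v$ are bounded away from zero.
- For some density $q_0$ with a Lipschitz logarithm, every ratio $q(\cdot|w,u_Y)/q_0$ is Lipschitz and lies between two positive constants.

For example, $R$ may be any function of $(W,U_Y)$ plus Laplace or logistic noise.

The *parameters* of a model are $b$, the means $\mu$, the probabilities of the disturbances, and the tables $p_v$ of the discrete variables that are not children of $Y$. "Almost every model" excludes a null set of parameters, the state spaces being fixed. The state spaces are *rich* if every discrete variable has more than $n$ values and every arc carries a disturbance of its own with at least $2^n$ values.

### Simulated experiments

For $S\subseteq V$, the distribution of $S$ when all other variables are held fixed is the *kernel*

$$Q[S]=\sum_u P(u)\prod_{v\in S}p_v \tag{8}$$

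The words "connected" and "component" will always refer to bidirected arcs. Starting from $Q[V]=P$, two moves produce further kernels [Tian & Pearl, 2002].

- *Drop.* If $v$ has no child in $S$, summing or integrating $Q[S]$ over $v$ gives $Q[S\setminus v]$.
- *Split.* $Q[S]$ is the product of the kernels of the components of $S$. If $v_1,v_2,\dots$ lists $S$ in causal order and $S_l=\{v_1,\dots,v_l\}$, the kernel of a component $B$ is $\prod_{v_l\in B}Q[S_l]/Q[S_{l-1}]$.

Eq. (3) results from splitting off $M$ and then dropping $X$.

Linearity permits additional moves. Let $H$ be $G$ with all the arrows $X_j\to Y$ deleted, and let $H_i$ be $H$ with $X_i\to Y$ restored. Thus $H_1=G$ when $n=1$. The letter $K$ will stand for any of these diagrams.

Call a set *terminal* if it contains $Y$ and no child of $Y$. A family of functions $m[S]$, one for each terminal $S$, is *$K$-consistent* if:

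- (C1) $m[S]$ depends only on the variables in $(S\cup pa_K(S))\setminus Y$.
- (C2) $\sum_v m[S]=m[S\setminus v]$ whenever $v\in S\setminus Y$ has no $K$-child in $S$.
- (C3) $m[S]=m[S_Y]\,Q[S\setminus S_Y]$, where $S_Y$ is the component of $Y$ in $S$.

The family

$$\int (y-b\cdot x)\,Q[S]\,dy=\sum_u P(u)\,\mu(w,u_Y)\prod_{v\in S\setminus Y}p_v \tag{9}$$

is $H$-consistent, as its right side shows.

A *reduction in $K$* is a sequence of drops of vertices other than $Y$, and of splits that keep the component of $Y$. A set is *reachable in $K$* if a reduction leads to it from $V$.

For $A\subseteq V\setminus Y$, call a set *$A$-rooted in $K$* if it is connected, contains $Y$, and each of its vertices outside $A\cup\{Y\}$ has a $K$-child in it. A union of such sets is again $A$-rooted, so there is a largest one, $C_K(A)$. Clearly $C_H(A)\subseteq C_{H_i}(A)\subseteq C_G(A)$.

**Lemma 3.1** *(a) Any set containing $C_K(A)$ can be reduced to it in $K$ without dropping a member of $A$. (b) If $S$ is reachable in $K$ and $A\subseteq S\cup pa_K(S)$, then $C_K(A)\subseteq S$.*

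*Proof.* (a) Neither a split nor a drop outside $A$ removes a vertex of $C_K(A)$. When no such move changes the current set, that set is $A$-rooted.

(b) Follow a reduction from $V$ to $S$. It never drops a member of $A$, because each of them lies in $S$ or has a child there. Hence it retains $C_K(A)$. □

**Definition 3.2** *A set $A$ is* **linked** *in $K$ if $A\subseteq C_K(A)\cup pa_K(C_K(A))$. It is* **admissible** *if $C_G(A)$ is terminal. A variable $Z\ne Y$ is a* **mediated instrument** *for $X_i$ if $\{Z\}$ is admissible, is linked in $H_i$, and is not linked in $H$.*

The choice $Z=X_i$ is allowed, and covers ordinary adjustment. Linked sets correspond to the parametrizing sets of [Evans, 2018], and linked single variables to the dense connections of [Shpitser et al, 2018].

### The estimating equations

Let $Z$ be a mediated instrument for $X_i$, and put $S^*=C_G(Z)$. By Lemma 3.1, $Q[S^*]$ can be computed from $P$. Reduce $S^*$ in $H_i$ to $C_{H_i}(Z)$, and then in $H$ to $C_H(Z)$, never dropping $Z$. Carry out the second stage in *rounds*, each consisting of one drop and one split.

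Let $D$ be the set of variables dropped in the two stages, and let $\Pi$ be the product of the kernels of the parts split off. These kernels can be computed from $Q[S^*\setminus Y]$, and none involves a variable dropped before it. By (C2) and (C3), every $H$-consistent family satisfies

$$\sum_D m[S^*]/\Pi=m[C_H(Z)] \tag{10}$$

The right side does not depend on $z$, because $Z$ is not linked in $H$.

Let $L(F)$ be the list of all differences of $\sum_D F/\Pi$ between two values of $Z$, at all values of the remaining variables. Then $L(m[S^*])=0$, and Eq. (9) gives

$$L\Big(\int y\,Q[S^*]\,dy\Big)=\sum_j b_j\,L\big(x_j\,Q[S^*\setminus Y]\big) \tag{11}$$

These are linear equations in $b$ whose coefficients are determined by $P$. To show that they are not vacuous we need a way of constructing models, which will also serve for the converse.

Fix a regular model. A function is *elementary* on a connected set $C$ if it is a product $\prod_{v\in C}h_v$ of the following kind:

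- For discrete $v$, $h_v$ is a bounded function of $v$ and its parents that sums to zero over $v$.
- If $Y\in C$, then $h_Y=q_0(r)\theta(r,w)$ with $r=y-b\cdot x$, where $\theta$ is bounded, Lipschitz in $r$, and $\int\theta q_0\,dr=0$.

Its *size* is the product of the sup norms of the factors, with $\theta$ standing for $h_Y$.

**Lemma 3.3** *Let $\varphi_1,\dots,\varphi_N$ be elementary on $C_1,\dots,C_N$. Suppose their sizes are below a positive bound that depends only on $N$, $|V|$ and the lower bounds in the definition of regularity. Then some regular model with the same $b$ and $q_0$ has kernels*

$$Q'[S]=\sum_{I}Q\Big[S\setminus\bigcup_{k\in I}C_k\Big]\prod_{k\in I}\varphi_k \tag{12}$$

*The sum is over all index sets $I$, including the empty one, for which the $C_k$ are disjoint subsets of $S$.*

*Proof.* Rescale the factors $h_{k,v}$ of each $\varphi_k$ to have equal, hence small, norms. Choose a spanning tree of arcs in each $C_k$, and attach a new independent fair sign to each arc of each tree. Let $s_{k,v}$ be the product of the signs of tree $k$ at $v$. Replace $p_v$ by

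$$p_v+\sum_{k:\,v\in C_k}s_{k,v}h_{k,v}$$

The result is a regular model.

Now expand Eq. (8). In a given term, consider the vertices that supply a factor with index $k$. If they form a nonempty proper subset of $C_k$, some arc of tree $k$ has exactly one end among them, and its sign averages the term to zero. In the remaining terms every sign present is squared, and these terms give Eq. (12). □

For each discrete variable fix a basis $\chi_0=1,\chi_1,\chi_2,\dots$ of functions, orthonormal under the uniform distribution, with $\chi_1$ linear and increasing.

**Lemma 3.4** *With rich state spaces, the linear map $\psi\mapsto L(\psi(x_i)Q[S^*\setminus Y])$ has rank at least $n$ in almost every model.*

*Proof.* The map is rational in the parameters, so one example suffices. Start with all discrete variables uniform and independent, and let $S=C_{H_i}(Z)$.

If $X_i\notin S$, then $C_H(Z)=S$, and Definition 3.2 forces $Z=X_i$. The sum that defines $L$ is then a positive multiple of $\psi(z)$, and the claim follows.

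Suppose $X_i\in S$. Every vertex of $S$ other than $X_i$, $Y$ and $Z$ has an $H$-child in $S$. Thus the first round drops $X_i$, and each vertex dropped later has a child that was removed in an earlier round. The vertices removed in one round form a connected *block*, since each component that splits off is adjacent to the dropped vertex.

Put $d_0=Z$. As $Z$ is linked in $H_i$ but not in $H$, some block $B_1$ contains $Z$ if $Z\in S$, and contains a child of $Z$ otherwise. Let $d_1$ be the dropped vertex of $B_1$. Unless $d_1=X_i$, let $B_2$ be an earlier block containing a child of $d_1$, and continue until $d_k=X_i$.

Let $\kappa_l$ be the product of $\chi_1(v)$ over $B_l\setminus\{d_{l-1},d_l\}$. For $j=1,\dots,n$, the function $\kappa_l\,\chi_j(d_{l-1})\chi_j(d_l)$ is elementary on $B_l$. Lemma 3.3, using at most $n$ signs per arc, yields a model with

$$Q[S^*\setminus Y]\;\propto\;\prod_{l=1}^k\Big(1+\epsilon\,\kappa_l\sum_{j=1}^n\chi_j(d_{l-1})\chi_j(d_l)\Big)$$

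Here $\Pi$ is constant, because no part that splits off contains a whole block. Multiply by $\chi_j(x_i)$ and sum over $d_k,\dots,d_1$ in turn. What remains is a nonzero multiple of $\kappa_1\cdots\kappa_k\,\chi_j(z)$. The differences in $z$ of these $n$ functions are linearly independent. □

Now choose one mediated instrument for each regressor that has one, and stack the resulting equations (11). Write $M_j(\psi)$ for the column obtained when $x_j$ is replaced by $\psi(x_j)$. We have $M_j(1)=0$, since the family $Q[S\setminus Y]$ is $H$-consistent.

By Lemma 3.4, in some model we can choose functions $\psi_j$ that make the columns $M_j(\psi_j)$ of the instrumented regressors independent. Each $\psi_j$ is a linear combination of a constant and of functions $\pi(x_j)$, where $\pi$ permutes the values of $X_j$. By multilinearity of determinants, the columns are independent for some choice of permutations. Relabeling the values accordingly gives a model in which the columns $M_j(x_j)$ are themselves independent. Their minors are rational in the parameters, so we have proved the following.

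**Theorem 3.5** *Eqs. (11) hold in every model. With rich state spaces, the columns belonging to the regressors that have mediated instruments are linearly independent in almost every model.*

## 4 Completeness

Suppose that $X_i$ has no mediated instrument, and write $K=H_i$. Our task is to change $b_i$ without changing $P$. We first show that several variables cannot succeed jointly where each fails alone.

**Lemma 4.1** *Every admissible set $A$ that is linked in $K$ is linked in $H$.*

*Proof.* Put $S=C_K(A)$ and $S_0=C_K(\emptyset)\subseteq S$. Let $J$ consist of those members of $A\cup(S\setminus S_0)$ that are individually linked in $K$. By Lemma 3.1(b), $C_G(Z)\subseteq C_G(A)$ for $Z\in J$. Each member of $J$ is therefore admissible, and hence linked in $H$. Define

$$C=C_H(\emptyset)\;\cup\;(S\setminus S_0)\;\cup\;\bigcup_{Z\in J}C_H(Z)$$

*$C$ is connected.* Each component of $S\setminus S_0$ has a vertex $Z$ joined by an arc to $S_0$. The set $S_0\cup\{Z\}$ is $Z$-rooted in $K$, so $Z\in J$. Suppose $Z\notin C_H(Z)$. Then $C_H(Z)\subseteq S_0$, and $Z$, being linked in $H$, has a child in $S_0$. This makes $S_0\cup\{Z\}$ $\emptyset$-rooted in $K$, contrary to the maximality of $S_0$. Thus $C_H(Z)$ connects $Z$ to $Y$.

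*$C$ is $A$-rooted in $H$.* Let $v\in C$ lie outside $A\cup\{Y\}$. There are three cases.

- If $v\notin S\setminus S_0$, then $v\notin J$, so $v$ has an $H$-child in whichever set $C_H(\cdot)$ contains it.
- If $v\in S\setminus S_0$ has a $K$-child in $S\setminus S_0$, that child is an $H$-child in $C$.
- Otherwise $v\in pa_K(S_0)\setminus S_0$. Then $v\in J$, and $C_H(v)\subseteq C_K(v)\subseteq S_0$ by Lemma 3.1(b). Being linked in $H$, $v$ has an $H$-child in $C_H(v)$.

Finally, members of $A$ in $S_0\cup pa_K(S_0)$ belong to $J$. The other members lie in $S\setminus S_0$ or have an $H$-child there. Hence $A\subseteq C\cup pa_H(C)$. □

Next we show that whatever is produced by letting $R$ depend on $X_i$ can be imitated by confounding. Let $\chi_\alpha=\prod_v\chi_{\alpha_v}(v)$, and call $\{v:\alpha_v\ne0\}$ the *support* of $\alpha$. Let $\mathcal A$ be the set of $\alpha$ whose support $A$ is admissible and linked in $H$, and put $C_\alpha=C_H(A)$.

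**Lemma 4.2** *For every $K$-consistent family $m$ there are constants $c_\alpha$ such that*

$$m[S]=\sum_{\alpha\in\mathcal A:\;C_\alpha\subseteq S}c_\alpha\,\chi_\alpha\,Q[S\setminus C_\alpha] \tag{13}$$

*for all connected terminal sets $S$ that are reachable in $G$.*

*Proof.* Let $\mathcal S$ consist of the connected sets obtained by a reduction in $K$ from a terminal set reachable in $G$. Let $\mathcal F$ be the vector space of $K$-consistent families, restricted to $\mathcal S$.

We first show that $\dim\mathcal F\le|\mathcal A|$. Given a nonzero $m\in\mathcal F$, take a minimal $S\in\mathcal S$ with $m[S]\neq0$. By (C2), (C3) and minimality, $m[S]$ sums to zero over each $v\in S\setminus Y$ that has no $K$-child in $S$.

Let $\chi_\alpha$ occur in the expansion of $m[S]$. Its support $A$ contains all those vertices and lies in $S\cup pa_K(S)$. By Lemma 3.1(b), $C_K(A)=S$ and $A$ is admissible. Lemma 4.1 then gives $\alpha\in\mathcal A$. So the linear map that records, for each $\alpha\in\mathcal A$, the coefficient of $\chi_\alpha$ in $m[C_K(A)]$ is injective.

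Now let $e_\alpha[S]=\chi_\alpha Q[S\setminus C_\alpha]$ if $C_\alpha\subseteq S$, and $e_\alpha[S]=0$ otherwise. This family is $H$-consistent, hence $K$-consistent. Conditions (C1) and (C3) are immediate. For (C2), when $C_\alpha\subseteq S$, a vertex of $S\setminus Y$ with no $H$-child in $S$ belongs to the support of $\alpha$ exactly when it belongs to $C_\alpha$.

Suppose a nontrivial combination $\sum c_\alpha e_\alpha$ vanishes on $\mathcal S$. Each $C_\alpha$ is obtained from $C_G(A)\in\mathcal S$ by a reduction in $H$, so the combination also vanishes at every $C_\alpha$. Take a minimal set $C$ among the $C_\alpha$ with $c_\alpha\ne0$. The value at $C$ is $\sum_{\alpha:C_\alpha=C}c_\alpha\chi_\alpha\neq0$, a contradiction. The $e_\alpha$ therefore form a basis of $\mathcal F$. □

It remains to deal with the children of $Y$. The *working diagram* of a set is $H$ if the set is terminal, and $G$ otherwise. On terminal sets we use $r$ as a coordinate in place of $y$.

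Call a function $\Delta$ *balanced* on $S$ if, in the working diagram, it depends only on $S$ and its parents, and it sums or integrates to zero over each vertex of $S$ that has no child in $S$. For terminal $S$ we also require $\Delta/q_0$ to be Lipschitz in $r$. Put $\|\Delta\|=\sup|\Delta|/q_0(r)$ if $Y\in S$, and $\|\Delta\|=\sup|\Delta|$ otherwise. The next lemma does not use the absence of instruments.

**Lemma 4.3** *Let $\Delta$ be balanced on a connected set $S$, with finite norm. If $S$ contains both $Y$ and a child of $Y$, assume that $x\mapsto b\cdot x$ is one-to-one. Then $\Delta$ is a sum of at most $c$ elementary functions on $S$, each of size at most $c\|\Delta\|$. The constant $c$ depends only on the observed state spaces, on $q_0$, and on an upper bound for $|b|$.*

*Proof.* Expand $\Delta=\sum_\alpha\phi_\alpha\chi_\alpha$, where $\phi_\alpha$ is a function of the real coordinate, and treat one term.

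A discrete vertex of $S$ with no child in $S$ keeps its factor $\chi_{\alpha_v}$, which sums to zero. Any other discrete vertex of $S$ takes a nowhere-zero factor $\kappa(v)$ with sum zero, and passes $\chi_{\alpha_v}/\kappa$ to a child in $S$. A discrete parent outside $S$ passes its factor to a child in $S$.

If $Y\notin S$, give $\phi_\alpha(y)$ to a child of $Y$ in $S$. It is constant if there is no such child. If $S$ is terminal, $Y$ keeps $\phi_\alpha(r)$, which has integral zero, and receives only a function of $w$. In both cases the term is elementary.

In the remaining case $Y$ has a child in $S$, and may have received a function $F(x)$, which $h_Y$ is not allowed to contain. Write

$$F(x)\phi_\alpha(y)=q_0(r)\sum_{x^0}1\{x=x^0\}\,\frac{F(x^0)\,\phi_\alpha(y)}{q_0(y-b\cdot x^0)}$$

Each fraction is a function of $y$ of order $\|\Delta\|$, and can be given to the child of $Y$. So it suffices to represent

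$$1\{x=x^0\}=\sum_l\theta_l(r)\,k_l(y) \tag{14}$$

with each $\theta_l$ Lipschitz and $\int\theta_lq_0=0$. The number of terms and their sup norms must be bounded independently of $b$.

Since $y-r=b\cdot x$, we have

$$1\{x=x^0\}=\prod_{x'\ne x^0}\sin\frac{\pi\,(y-r-b\cdot x')}{2\,(b\cdot x^0-b\cdot x')}$$

The addition formula turns this into a sum $\sum\eta_l(r)k_l(y)$ with a fixed number of terms. All factors are Lipschitz and bounded by 1.

To obtain zero integrals, let $\sigma_1(r)$ and $\sigma_2(r)$ be $\cos\omega r$ and $\sin\omega r$ minus their projections in $L^2(q_0)$ on the span of the $\eta_l$. This span is finite-dimensional, so by the Riemann–Lebesgue lemma the projections tend to zero uniformly as $\omega\to\infty$. Choose $\omega$ so that $|\sigma_1|,|\sigma_2|\le2$ and $\sigma_1^2+\sigma_2^2\ge1/2$. With $r^0=y-b\cdot x^0$, multiply the sum by

$$\frac{\sigma_1(r)\sigma_1(r^0)+\sigma_2(r)\sigma_2(r^0)}{\sigma_1(r^0)^2+\sigma_2(r^0)^2}$$

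This multiplier equals 1 when $x=x^0$, so the indicator is unchanged. The functions $\eta_l\sigma_1$ and $\eta_l\sigma_2$ have integral zero against $q_0$, which gives Eq. (14). □

### Changing the coefficient

Take a regular model. Let $b'$ be $b$ with $b_i$ increased by a small $\delta\ne0$. If $Y$ has children, assume that $\sum_{j\ne i}b_jx_j$ is a one-to-one function of $(x_j)_{j\ne i}$. Then $b'\cdot x$ is one-to-one for all small $\delta\neq0$.

Replace $b$ by $b'$, leaving everything else as it is, and write $r=y-b'\cdot x$. We will restore $P$ by applying Lemma 3.3 to this shifted model. All the sets $C_k$ will contain $Y$, so Eq. (12) is linear in the $\varphi_k$, and kernels of sets without $Y$ do not change.

*Terminal sets.* For terminal $S$, the original kernel exceeds the shifted one by $\sum_\xi\rho_\xi(r)\,m_\xi[S]$. Here $\xi=(x^0,w^0,u^0)$ runs over the values of $(X_i,W,U_Y)$, and

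$$\rho_\xi(r)=q(r+\delta x^0|w^0,u^0)-q(r|w^0,u^0)$$

$$m_\xi[S]=\sum_uP(u)\,1\{(x_i,w,u_Y)=\xi\}\prod_{v\in S\setminus Y}p_v$$

The function $\rho_\xi$ has integral zero. By regularity, $\rho_\xi/q_0$ is Lipschitz and uniformly $O(\delta)$.

The family $m_\xi$ is $K$-consistent and does not involve $\delta$, so Lemma 4.2 supplies constants $c_{\xi\alpha}$. Each $c_{\xi\alpha}\rho_\xi\chi_\alpha$ is balanced on $C_\alpha$. Decompose these functions by Lemma 4.3 and enter the pieces in the list of $\varphi_k$. By Eq. (13), this restores the original kernel of every connected terminal set reachable in $G$.

*Other sets.* Go through the remaining connected sets reachable in $G$, in order of increasing size. At a set $S$, let $\Delta$ be the original kernel minus the one given by the current list. Then $\|\Delta\|=O(\delta)$.

If $v\in S$ has no child in $S$, then $v\ne Y$. The component of $Y$ in $S\setminus v$ has already been restored, and the other components have never changed. Hence $\Delta$ sums to zero over $v$, and is balanced. Decompose it by Lemma 4.3 and add the pieces to the list. This restores $Q[S]$ and affects no set treated earlier.

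The final list has bounded length and its members have size $O(\delta)$, so Lemma 3.3 applies at every stage when $\delta$ is small. At the end every component of $V$ has its original kernel. The new model has coefficient vector $b'$ and generates $P$.

It also follows that the column of $X_i$ in Eqs. (11) is always zero. That column depends only on the discrete parameters, and these can be completed to a regular model to which the construction applies. The same equations then hold for both $b$ and $b'$. Together with Theorem 3.5, this gives our main result.

**Theorem 4.4** *For every diagram $G$ and regressor $X_i$, one of the following holds.*

*(a) $X_i$ has a mediated instrument. With rich state spaces, Eqs. (11) identify $b_i$ in almost every model.*

*(b) $X_i$ has no mediated instrument. Then the distribution of any regular model is also generated by regular models with every sufficiently close value of $b_i$, the other coefficients being unchanged. If $n>1$ and $Y$ has children, this assertion requires $\sum_{j\ne i}b_jx_j$ to be one-to-one, as it is for almost all $b$.*

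*For a diagram with $e$ edges, the alternative can be decided in time $O(|V|^2(|V|+e))$.*

The time bound holds because each set $C_K(Z)$ is found in at most $|V|$ passes over the diagram.

The same criterion describes what survives when the linearity of $Y$ is also abandoned. Let $n=1$ and $X\in\{0,1\}$, and let the density of $Y$ depend arbitrarily on $(x,w,u_Y)$. Let $\tau(w,u_Y)$ be the difference between its means at $x=1$ and $x=0$.

The means at $x=0$ form an $H$-consistent family, which $L$ annihilates. The left side of Eq. (11) therefore equals $\sum\tau(w^0,u^0)L(m_\xi[S^*])$, summed over $\xi=(1,w^0,u^0)$. The coefficient of $b$ is the same sum with $\tau=1$. Conversely, any average of $\tau$ equals $b$ when Eq. (4) holds, so Theorem 4.4(b) applies to it.

**Corollary 4.5** *If $X$ has a mediated instrument, each ratio defined by Eq. (11) with nonzero denominator is a weighted average of the direct effects $\tau$. The weights sum to one but may be negative. If $X$ has none, then a functional of $P$ that is such an average wherever it is defined must be undefined at every regular model of the form (4).*

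For the simple IV diagram, this ratio is the one studied by [Imbens & Angrist, 1994].

## 5 Causal Effects

Let $T$ be a set of discrete variables, and let $E^*$ denote the mean when $T$ is held at a value $t$. By Eq. (4),

$$E^*(Y)=E^*(R)+\sum_jb_jE^*(X_j) \tag{15}$$

Let $N_0$ consist of $Y$ and the vertices with a directed path to $Y$ in $H$ that avoids $T$. Define $N_j$ in the same way from $X_j$, taking it to be empty if $X_j\in T$. Dropping all other vertices gives

$$E^*(R)=\sum_{N_0\setminus Y}\int r\,Q[N_0]\,dr,\qquad E^*(X_j)=\sum_{N_j}x_j\,Q[N_j] \tag{16}$$

**Definition 5.1** *A component $B$ of one of $N_0,\dots,N_n$ is* **obstructed** *if there is a connected set $B'\supsetneq B$ such that every vertex of $B'\setminus B$ has an $H$-child in $B'$.*

This is the hedge of [Shpitser & Pearl, 2006], taken in $H$. To test for it, start from the ancestors of $Y$ in $G$, including $Y$. They form a terminal set whose kernel is a margin of $P$. Repeatedly drop vertices outside $B$ that have no $H$-child in the current set, and keep the component containing $B$. The process ends at $B$ exactly when $B$ is unobstructed.

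Suppose no component is obstructed. If $Y\notin B$, we may drop $Y$ first, and the process computes $Q[B]$ from $P$. If $Y\in B$, applying (C2) and (C3) to Eq. (9) computes $\int rQ[B]\,dr$ as an affine function of $b$. Hence

$$E^*(Y)=a_0+a_1b_1+\dots+a_nb_n \tag{17}$$

where the $a_j$ are explicit functions of $P$. Theorem 4.4 decides whether this expression is identified.

Suppose instead that a component $B$ of $N_j$ is obstructed. Take a regular model in which $b\cdot x$ is one-to-one. We will change $Q[B]$, restore $P$, and check that the effect has moved.

*Changing the kernel.* Call $X_j$ the root of $N_j$, and $Y$ the root of $N_0$. Let every other vertex of $N_j$ choose one $H$-child in $N_j$. The choices form a tree. Let $\pi_v$ be the product of $\chi_1$ over the vertices that chose $v$.

Put $h_v=\chi_1(v)\pi_v$ for discrete $v$, and $h_Y=q_0(r)\theta(r)\pi_Y$. Here $\theta$ is bounded and Lipschitz, with $\int\theta q_0=0$ and $\int r\theta q_0=1$. Start the list of Lemma 3.3 with $\delta\varphi$, where $\varphi=\prod_{v\in B}h_v$.

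*Restoring $P$.* Let $\mathcal C$ be the collection of connected sets obtainable from $V$ by moves in the working diagrams. We now allow $Y$ to be dropped and any component to be kept. Every such move that retains $B$ retains $B'$, so $B\notin\mathcal C$.

Go through the members $S\supseteq B$ of $\mathcal C$ in order of increasing size. If $v\in S$ has no child in $S$ in the working diagram, each component of $S\setminus v$ has either been restored or has never changed. The discrepancy at $S$ is therefore balanced, with norm $O(\delta)$. Cancel it by Lemma 4.3, as in Section 4.

All the sets used contain $B$, so Eq. (12) is again linear. For small $\delta$ we obtain a regular model with the same $P$ and the same $b$.

*The change in the effect.* The correction at $S$ is $-\sum_k\varphi_kQ[S\setminus C_k]$, summed over earlier entries with $C_k\subseteq S$. For sets of ancestors of $Y$, written in terms of $r$, this recursion does not involve $b$. The quantities in Eq. (16) therefore change by $\delta c_0,\dots,\delta c_n$, where the $c$'s are polynomials in the parameters other than $b$.

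No corrected set lies within $N_j$, because $B$ is a component of $N_j$. Thus $c_j$ is obtained from Eq. (16) by substituting $\varphi\,Q[N_j\setminus B]$ for $Q[N_j]$.

This polynomial is not zero. To see it, give each discrete $v\in N_j\setminus B$ the table $p_v\propto1+\epsilon h_v$. If $j=0$, also take $\mu=\pi_Y$, so that $Y$ always contributes $\pi_Y$ after integration. Expand the product. For a vertex $v$ other than the root, the sum over $v$ vanishes unless $v$ and its chosen child both supply their factors, or neither does. The vertices of $B$ always supply theirs, so in a surviving term the whole tree does. There is one such term, and its sum is positive.

Consequently $c_0+\sum_kb_kc_k$ is a nonzero polynomial, and $E^*(Y)$ has changed in almost every model. The two cases give the following.

**Theorem 5.2** *With rich state spaces, the following holds in almost every regular model. The effect $E^*(Y)$ is identified if and only if no component of $N_0,\dots,N_n$ is obstructed and $a_j=0$ for each regressor $X_j$ that has no mediated instrument. When identified, it is given by Eqs. (11) and (17).*

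For $n=0$ this is the known non-parametric criterion, with failure established at almost every regular model. For a single confounded arrow with an instrument, it is the IV method.

## 6 Smoking Revisited

In diagram (5) we have $C_G(Z)=\{X,Y\}$, a terminal set with $Z$ among its parents. In contrast, $C_H(Z)=\{Y\}$, whose only parent in $H$ is $M$. The price is therefore a mediated instrument, and Eq. (11) becomes Eq. (7). Table 1 gives

$$g(0,0)=19,\qquad g(1,0)=21.4,\qquad g(0,1)=34,\qquad g(1,1)=36.4$$

At either level of tar, $b=2.4/.3=8$. By Eq. (6), tar raises the mean score by $34-19=15$. Eq. (17) then gives the effect of smoking as

$$8+(.9-.1)\times15=20 \tag{18}$$

The table was generated from a fair binary genotype $U$, with

$$Y=8X+5M+30U+20MU+\text{noise}$$

Carriers smoke with probability .8 at either price. Non-carriers smoke with probability .2 at the high price and .8 at the low one. The IV ratio thus sees only non-carriers, for whom the effect is $8+.8\times5$. The MV formula sees only the tar pathway, $.8\times15$.

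Three further diagrams show where the boundary of Theorem 4.4 lies. Each contains $X\to Y$ and $X\leftrightarrow Y$, and has $n=1$.

1. Add $Y\to M\to Z$ and $Z\leftrightarrow X$. Then $C_G(Z)=\{X,Y,Z\}$ is terminal and $C_H(Z)=\{Y\}$. So $Z$ is a mediated instrument, although it is a consequence of the outcome.

2. Add $I\to A\to B\to X$ and the arcs $I\leftrightarrow Y$, $A\leftrightarrow Y$, $A\leftrightarrow B$. In a fully linear model, $I$ generically identifies the coefficient of $A\to B$, and the residual of $B$ is then an instrument for $b$. But every variable is linked in $H$. The linearity of $Y$ alone does not identify $b$.

3. Add $Z\to X$, $Z\to Y$, $Y\to B$ and $X\leftrightarrow B$. Deleting $X\to Y$ would make $Z$ independent of $B$ given $Y$, so the hypothesis $b=0$ can be tested. However, $X$ and $Z$ are linked in $H$, and $B$ is not admissible. Hence $b$ is unidentified in every regular model.

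## 7 Discussion

[Pearl, 1993] offered the mediating instrument as an addition to the available techniques against confounding. For one partially linear equation in a discrete diagram, Theorems 4.4 and 5.2 show that generic point identification needs no further addition. One simulates experiments by the two moves behind Eq. (3), and applies Eq. (2) within them. Our converse preserves the entire joint distribution. Where this procedure fails, higher moments or heteroskedasticity can therefore help only through further assumptions.

The results have limits. The variables other than $Y$ are discrete, and regularity excludes Gaussian residuals, so the converse does not rule out identification from very light tails. Theorem 4.4(b) exhibits an interval of compatible coefficients but does not find its endpoints. The condition $a_j=0$ in Theorem 5.2 is checked from $P$, and we have not given it a graphical form. Finally, the second diagram of Section 6 shows that additional linear equations can create new instruments. We have not obtained a criterion for an arbitrary mixture of linear and non-parametric equations.
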